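# Tight Approximation Bounds for Multi-Unit Winner Determination with Bounded Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-unit winner determination problem (WDP), single-minded players want bundles of at most $r$ items, and every item has at least $B$ copies. We determine how well this problem can be approximated as a function of $r$ and $B$. Let $\gamma>1$ solve
$$B(\ln\gamma-1+1/\gamma)=\ln(1+r/B).$$
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $r\ge3$ and $B\ge1$, the best ratio achievable in randomized polynomial time is $1+\Theta(\gamma-1)$, with absolute constants. When $B$ and $r/B$ both tend to infinity, it is $1+(1+o(1))(\gamma-1)$. The same estimates hold unconditionally for the integrality gap of the LP relaxation.

The upper bounds hold for each player separately. For large $B$ they come from a dependent rounding based on a constrained random walk. The lower bounds hold for fixed $r$ and $B$, with exactly $B$ copies of every item.

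## 1. Introduction

Since the work of Raghavan and Thompson [18], the standard way to approximate a packing problem has been to scale down an LP solution and round its coordinates independently. Dependent rounding tries to do better by correlating the coordinates.

The geometric rounding of Ge et al. [12] is one such scheme. For single-minded auctions it gives a guarantee for every player that depends only on the largest bundle size $r$. With several copies per item its ratio is $2r$. With exactly $B$ copies and $n$ players, a sequential version has ratio $\min\{r+1,\,1+(n-1)/B\}$. The first term ignores the supply, and the second depends on the size of the auction. This paper asks for the best ratio that depends on $r$ and $B$ alone. The problem is also known as weighted hypergraph $b$-matching, or as column-sparse packing with a 0–1 matrix.

A *$\rho$-approximation algorithm* runs in expected polynomial time and returns a feasible allocation whose expected value is at least $1/\rho$ times the optimum. The following bounds are known.

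- Parekh and Pritchard [16] obtain ratio $r-1+1/r$ for arbitrary supplies.
- Bansal et al. [4] obtain $O(r^{1/B})$ and show an integrality gap of that order for column-sparse packing.
- Independent rounding with deletions gives $1+\varepsilon$ when $B=\Omega(\varepsilon^{-2}\ln(r/\varepsilon))$ [10].
- The method of Beck and Fiala [6] gives $1+O(r/B)$ for large $B$.

For $B=1$, the $\Omega(r/\log r)$ hardness of Hazan et al. [13] was raised to $\Omega(r)$ by Lee, Svensson and Thiery [14]. Two recent preprints [20, 21] address the leading constant in that case. For $B\ge2$, the hardness results we know [5, 9] are stated in terms of the number of items. They use bundles that grow with the instance and lose an $\varepsilon$ in the exponent.

Throughout, put
$$\varphi(g)=\ln g-1+1/g,\qquad \ell=\ln(1+r/B),$$
and let $\gamma=\gamma(r,B)>1$ solve $B\varphi(\gamma)=\ell$. We prove three results.

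1. For all $r$ and $B$, the LP relaxation can be rounded with ratio $1+O(\gamma-1)$ for every player.
2. For all $r\ge3$ and $B\ge1$, ratio $1+\Omega(\gamma-1)$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. When $B\to\infty$ and $r/B\to\infty$, both bounds are $1+(1+o(1))(\gamma-1)$.

Under this complexity assumption, the best ratio is therefore as follows.

| Supply | Best ratio | Sharp form |
|---|---|---|
| $B\le\ln r$ | $\Theta(r^{1/B})$ | $(e+o(1))\,r^{1/B}$ if $1\ll B\ll\ln r$ |
| $\ln r\le B\le r$ | $1+\Theta\big(\sqrt{\ln(2r/B)/B}\big)$ | $1+(1+o(1))\sqrt{2\ln(r/B)/B}$ if $\ln r\ll B\ll r$ |
| $B\ge r$ | $1+\Theta(\sqrt r/B)$ | not determined |

The usual analysis of independent rounding leads to the same equation with $\ln r$ in place of $\ell$. The saving parallels Spencer's theorem [19], and our rounding uses tools from discrepancy theory: walks with frozen constraints [15], nearly uncorrelated steps [1, 2], and the affine spectral independence of Bansal and Jiang [3]. They prove discrepancy $O(\sqrt r)$ when $r=\Omega(\log^2n)$. We need bounds that do not involve $n$ and that hold for each player.

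Our reductions start from Chan's theorem [7]. The first extends the sparsification and the gadget of [14]. The second draws on Feige's partition systems [11] and on the use of high-discrepancy matrices in [8].

Section 2 states the rounding theorem and treats small supplies. Section 3 develops the dependent rounding, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Termwise rounding and the multi-unit WDP

Let $P$ be a set of $n$ players and $I$ a set of items. Player $j$ has value $v_j\ge0$ for a bundle $S_j\subseteq I$ with $|S_j|\le r$. Item $i$ has an integer number $B_i\ge B$ of copies. Write $P_i=\{j:i\in S_j\}$, and call $x(P_i)=\sum_{j\in P_i}x_j$ the *load* of $i$. The LP relaxation is
$$\text{maximize }\sum_{j\in P}v_jx_j\quad\text{subject to}\quad x(P_i)\le B_i\ \ \forall i\in I,\qquad x\in[0,1]^P.$$

A *termwise $\rho$-rounding* takes a feasible $x$ and, in expected polynomial time, returns a feasible allocation in which each player $j$ wins with probability at least $x_j/\rho$. It gives a $\rho$-approximation algorithm and bounds the integrality gap by $\rho$.

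**Theorem 1.** *There is an absolute constant $C$ such that, for all $r,B\ge1$, the multi-unit WDP has a termwise $(1+C(\gamma-1))$-rounding. For every $\varepsilon>0$ there is $T$ such that $C$ can be replaced by $1+\varepsilon$ whenever $B\ge T$ and $r\ge TB$.*

We use two estimates repeatedly. The first follows from $\varphi'(g)=(g-1)/g^2$, and the second from the definition of $\gamma$:
$$\sqrt{2\ell/B}\le\gamma-1\le\gamma\sqrt{2\ell/B},\qquad \gamma=e^{1-1/\gamma}(1+r/B)^{1/B}.\tag{1}$$
These give the entries of the table.

When $\gamma$ is bounded away from 1, the classical method [4, 18] suffices.

**Lemma 2.** *There is a termwise $13\gamma$-rounding. As $B\to\infty$, there is a termwise $(1+o(1))\gamma$-rounding, uniformly in $r$.*

*Proof.* Let $g=(1+\varepsilon)\gamma$, and sample each player $j$ independently with probability $x_j/g$. Delete $j$ if, for some $i\in S_j$, at least $B_i$ other players of $P_i$ were sampled.

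Note that $\varphi(g)\ge\varphi(\gamma)+\varphi(1+\varepsilon)$. By the Chernoff bound, a sampled player is deleted with probability at most
$$re^{-B\varphi(g)}\le Be^{-B\varphi(1+\varepsilon)}.$$
This is at most $1/e$ for $\varepsilon=7$. For each fixed $\varepsilon>0$, it tends to 0 as $B\to\infty$. ∎

## 3. Dependent rounding for large supplies

The steps of our walk come from the following lemma, a weighted form of results in [2, 3].

**Lemma 3.** *Let $Z\ne\{0\}$ be a subspace of $\mathbb R^A$. Let $f_1,f_2,\dots$ be finitely many linear forms with weights $\theta_k>0$ and $\sum_k\theta_k\le\dim Z$. There is a positive semidefinite $U$ of trace 1, with range in $Z$, such that every random vector $u$ with $E[uu^{\mathsf T}]=U$ satisfies*
$$E\Big(\sum_kc_kf_k(u)\Big)^2\le\sum_k\frac{c_k^2}{\theta_k}\,E f_k(u)^2\qquad\text{for all real }c_k.$$

*Proof.* See the Appendix. ∎

Finding $U$ is a semidefinite program. As is customary for such walks, we treat it as solved exactly. Working with polynomially many digits changes each one-step estimate below by an exponentially small amount.

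### 3.1 The walk

Fix $0<\lambda\le\delta\le1/100$ and put $L=\ln(1+r\lambda^2)$. For $k\ge0$, define
$$\lambda_k=\delta^{-k}\lambda,\qquad \kappa_k=\frac{(1+11\delta)\lambda_k}{2},\qquad D_k=\frac{L+(3k+9)\ln(1/\delta)}{\lambda_k}.$$
Then
$$r\sum_{k\ge0}\lambda_{k+1}^2e^{-\lambda_kD_k}\le2\delta^7.\tag{2}$$
The symbol $C_\delta$ denotes constants that depend only on $\delta$.

The walk maintains $y\in[0,1]^P$ and a shrinking set $A$ of *active* players, all with fractional $y_j$. Put $s_i=|A\cap P_i|$. Item $i$ is in *phase* 0 if $s_i>\lambda_1^{-2}$, and in phase $k\ge1$ if $\lambda_{k+1}^{-2}<s_i\le\lambda_k^{-2}$. Phase $k$ is *watched* if $\lambda_k\le\delta$.

During a watched phase $k$, let
$$F_i(y)=\sum_{j\in P_i}\big(y_j+\kappa_ky_j(1-y_j)\big),\qquad a_i=\nabla F_i(y),$$
and let $G_{ik}$ be the increase in $F_i$ since the phase began. The item is *tight* from the first time $G_{ik}\ge D_k$ until the phase ends. A tight item in phase $k$ contributes $\lambda_{k+1}^2$ to the *danger* of each of its active players.

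**Algorithm: The partial rounding walk.**

1. Set $y=x$, and let $A$ contain the players with fractional $y_j$.
2. While some active player has danger above $\delta$, remove that player from $A$ and update the phases. Stop if $A$ is empty.
3. Let $Z=\{u\in\mathbb R^A:a_i\cdot u=0\text{ for all tight }i\}$. Apply Lemma 3 to the coordinate forms, each with weight $1-3\delta$.
4. Draw $u$ uniformly from the $2|A|$ vectors $\pm\sqrt{|A|}\,U^{1/2}e_j$. Let $h\le h_0:=\delta/(10n^2r^2)$ be largest such that $y+hu\in[0,1]^P$ for all these choices of $u$.
5. Replace $y$ by $y+hu$, remove integral coordinates from $A$, and return to step 2.

Each tight item contributes more than 1 to the total danger. So at most $\delta|A|$ items are tight in step 3, and Lemma 3 applies.

The process $y$ is a martingale. A step with $h=h_0$ raises $\|y\|^2$ by $h_0^2$ in expectation. A shorter step makes a coordinate integral with probability at least $1/(2n)$. Hence the expected number of steps is polynomial.

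Let $u^{(i)}$ be the restriction of $u$ to $P_i$, and put $V_i=h^2E\|u^{(i)}\|^2$. Expectations for a single step are conditional on the past.

**Lemma 4.** *In a watched phase $k$, every step satisfies $|\Delta F_i|\le3h\sqrt n\,\|u^{(i)}\|\le1$ and*
$$E(h\,a_i\cdot u)^2\le(1+6\delta)V_i,\qquad Ee^{\lambda_k\Delta F_i}\le1-\delta\lambda_k^2V_i.$$

*Proof.* We have
$$\Delta F_i=h\,a_i\cdot u-\kappa_kh^2\|u^{(i)}\|^2.$$
The entries of $a_i$ are at most $1+\delta$ in absolute value, and $\|u\|^2\le n$. This gives the first bound. Lemma 3 gives the second, since $(1+\delta)^2/(1-3\delta)\le1+6\delta$.

The quadratic term has $L^2$ norm at most $h_0\sqrt{nV_i}$, so $E(\Delta F_i)^2\le(1+7\delta)V_i$. Also $E\Delta F_i=-\kappa_kV_i$. The last bound follows from $e^z\le1+z+(1+\delta)z^2/2$ for $|z|\le\delta$. ∎

Thus $e^{\lambda_kG_{ik}}$ is a supermartingale. By the maximal inequality, item $i$ becomes tight in phase $k$ with probability at most $e^{-\lambda_kD_k}$. While it is tight, $F_i$ does not increase, so $G_{ik}\le D_k+1$ always.

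The load of $i$ grows during phase $k$ by at most $G_{ik}$ plus the value of $\kappa_k\sum_{j\in A\cap P_i}y_j(1-y_j)$ at the start of the phase. The growth is therefore at most
$$G_{i0}+\kappa_0x(P_i)\quad(k=0),\qquad G_{ik}+1/\lambda_k\quad(k\ge1).\tag{3}$$

**Lemma 5.** *The output satisfies $Ey=x$, and each $y_j$ is fractional with probability at most $\delta^5$. In every outcome,*
$$y(P_i)\le(1+\kappa_0)\,x(P_i)+\frac{(1+2\delta)L+C_\delta}{\lambda}\qquad\forall i\in I.$$

*Proof.* A player ends fractional only if its danger exceeded $\delta$. By (2), the sum of all contributions ever made to its danger has expectation at most $2\delta^7$. Markov's inequality gives the probability bound.

For the load, sum (3) over the watched phases. After those phases, fewer than $\delta^{-2}\le1/(\delta\lambda)$ players of $P_i$ are active. ∎

### 3.2 Completing the rounding

We round the leftover players again with a larger $\lambda$. This costs them more, but they are rare, and the additive errors decrease geometrically.

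**Theorem 6.** *Let $0<\lambda\le\delta\le1/100$ and $x\in[0,1]^P$. In expected polynomial time one can sample $X\in\{0,1\}^P$ such that*
$$EX_j\ge\big(1-(1+17\delta)\lambda/2\big)x_j\qquad\forall j\in P$$
*and, in every outcome,*
$$X(P_i)\le x(P_i)+D\quad\forall i\in I,\qquad D=\frac{(1+5\delta)\ln(1+r\lambda^2)+C_\delta}{\lambda}.$$

*Proof.* Choose $S$ so that all positive entries are at least $\delta^{2S+2}$. Run stages $s=S,S-1,\dots,0$. Stage $s$ rounds the current entries in $[\delta^{2s+2},\delta^{2s})$ to $\{0,\delta^{2s}\}$. Measure these entries in units of $\delta^{2s}$, so that they start at values $z_j\in[\delta^2,1)$.

In round $t=0,1,\dots$ of the stage, put $\lambda'=\delta^{s-t}\lambda$.

- If $\lambda'>\delta$, set the remaining fractional entries to 0 and end the stage.
- Otherwise, divide the remaining fractional entries by $1+(1+11\delta)\lambda'/2$ and apply Lemma 5 to them with parameter $\lambda'$.

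There are polynomially many rounds in total.

The division cancels the multiplicative term in Lemma 5. In the original units, round $t$ of stage $s$ therefore raises a load by at most
$$\delta^{s+t}\,\frac{(1+2\delta)\big(L+2t\ln(1/\delta)\big)+C_\delta}{\lambda}.$$
Summing over $s$ and $t$ gives $D$.

In round 0, entry $j$ loses at most $(1+11\delta)\delta^s\lambda z_j/2$ in expectation. It reaches round $t\ge1$ with probability at most $\delta^{5t}$, and then loses at most $\lambda'/\delta$ in expectation. Since $z_j\ge\delta^2$, these later losses total at most
$$\delta^s\lambda z_j\sum_{t\ge1}\delta^{4t-3}\le2\delta^{s+1}\lambda z_j.$$
Stage $s$ thus loses at most a $(1+15\delta)\delta^s\lambda/2$ fraction of each entry in expectation. Sum over $s$. ∎

### 3.3 Supplies much larger than the bundle size

**Theorem 7.** *There is an absolute constant $r_0$ such that, for $r\ge r_0$ and $B\ge2\cdot10^4r$, there is a termwise $(1+O(\sqrt r/B))$-rounding.*

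Here even a small constant probability of losing a player is too much. So we keep all fractional players active, and occasionally give up on an item.

Take $\delta=1/100$ and $\lambda=\delta^2/\sqrt r$. Phase 0 then means $s_i>H:=10^4r$. The *release time* $\tau_i$ is the first time at which $s_i\le H$.

Let $k^*$ be the first index with $\lambda_{k^*}>r^{-1/3}$. For large $r$ we have $\lambda_{k^*}\le r^{-1/3}/\delta\le\delta$. Merge all phases from $k^*$ onward into one final phase with parameters $\lambda_{k^*}$ and $\kappa_{k^*}$. Items can become tight only in phases $1,\dots,k^*-1$.

**Algorithm: The large-supply walk.** Replace steps 2 and 3 by the following.

2′. Stop if $A$ is empty. Permanently *abandon* a released item $i$ if some active $j\in P_i$ receives danger above $\delta$ from the items $i'\in S_j$ with $\tau_{i'}\ge\tau_i$.

3′. Let $Z$ consist of the $u\in\mathbb R^A$ with $u(P_i)=0$ for items in phase 0, and $a_i\cdot u=0$ for tight items that are not abandoned. Apply Lemma 3 to the coordinate forms, with weights $1-3\delta$, together with the forms $a_i\cdot u$ of the items in phases $1,\dots,k^*-1$, with weights $\theta_i=\delta s_i/r$.

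At most $\delta^2|A|$ items are in phase 0. Now fix an active player and consider its tight items that are not abandoned. Applying step 2′ to the earliest released of them shows that together they contribute at most $\delta$. Hence
$$\dim Z\ge(1-\delta-\delta^2)|A|.$$
The weights sum to at most $(1-2\delta)|A|$, so Lemma 3 applies. Lemma 4 and (3) remain valid in phases $k\ge1$.

**Lemma 8.** *Conditional on any history up to time $\tau_i$, item $i$ is abandoned with probability at most $H\exp(-\Omega(r^{1/3}))$.*

*Proof.* Fix one of the at most $H$ players $j\in P_i$ that are active at time $\tau_i$. The set $T=\{e\in S_j:\tau_e\ge\tau_i\}$ is known at that time. Define
$$W=\sum_{e\in T}\ \sum_{1\le k<k^*}\lambda_{k+1}^2\exp\big(\lambda_k(G_{ek}-D_k)\big).$$
Here $G_{ek}$ is 0 before the phase begins, and is held constant once the phase ends or $e$ becomes tight. By (2), $W\le2\delta^7$ at time $\tau_i$. If $j$ causes $i$ to be abandoned, then $W>\delta$.

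Consider one step. Each $e\in T$ has at most one term that can change. Call it $W_e$, and call its phase $k=k(e)$. Then $W_e\le\lambda_{k+1}^2$. Put $Q=\sum_eW_e\lambda_{k(e)}^2V_e$. Lemma 4 gives $E\Delta W\le-\delta Q$.

Write
$$\Delta W=\sum_eW_e\big(\lambda_{k(e)}h\,a_e\cdot u+\zeta_e\big).$$
Since $s_e>\lambda_{k+1}^{-2}$, we have $W_e/\theta_e\le r\lambda_{k+1}^4/\delta=O(r^{-1/3})$. By Lemmas 3 and 4, the linear part of $\Delta W$ has second moment $O(r^{-1/3})Q$.

The remainders satisfy $|\zeta_e|\le10n\lambda_{k(e)}^2h^2\|u^{(e)}\|^2$. Their $L^2$ norms are therefore at most $r^{-2}\lambda_{k(e)}\sqrt{V_e}$. By Cauchy–Schwarz, $\sum_eW_e\zeta_e$ has $L^2$ norm at most $\sqrt Q/r$.

Thus $E(\Delta W)^2\le C_1r^{-1/3}Q$ for an absolute constant $C_1\ge1$. The choice of $h_0$ also gives $|\Delta W|\le1/r$. Let $\mu=\delta r^{1/3}/C_1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\mu W}$ is a supermartingale. So $W$ exceeds $\delta$ with probability at most $e^{-\mu\delta/2}$. Take a union bound over $j$. ∎

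*Proof of Theorem 7.* The load of $i$ is constant until $\tau_i$, and afterwards grows by at most $H$. In the final phase, $G_{ik^*}$ reaches $\sqrt r$ with conditional probability at most $\exp(-r^{1/6})$. If this does not happen and $i$ is not abandoned, then (3) bounds the growth by $C_2\sqrt r$ for an absolute constant $C_2$.

Given a feasible $x^*$, run the walk from $x=(1-C_2\sqrt r/B)x^*$. Conditional on the history up to $\tau_i$, item $i$ ends overloaded with probability at most $p=\exp(-\Omega(r^{1/6}))$.

If $i$ is overloaded, at least $B-H\ge B/2\ge H$ of its players already had $y_j=1$ at time $\tau_i$. Delete $H$ of those players, chosen uniformly. This restores feasibility.

Player $j$ has $y_j=1$ at time $\tau_i$ with probability at most $x_j$. So it is deleted with probability at most $x_j\cdot2rpH/B$, which is at most $x_j/B$ for large $r$. ∎

Now we combine the three roundings.

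*Proof of Theorem 1.* Put $\lambda=\sqrt{2\ell/B}$, so that $\lambda\le\gamma-1$ by (1). Suppose that $\lambda\le\delta$ and that the quantity $D$ of Theorem 6 is at most $B$. Apply that theorem to $(1-D/B)x$. The result is feasible, because $(1-D/B)B_i+D\le B_i$. Since $\ln(1+r\lambda^2)\le\ell+\ln(1+2\ell)$, each player loses at most the fraction
$$\frac\lambda2\left(1+17\delta+\frac{(1+5\delta)(\ell+\ln(1+2\ell))+C_\delta}{\ell}\right).\tag{4}$$
The condition $D\le B$ holds whenever (4) is at most 1.

For the sharp bound, fix a small $\delta$, and let $B$ and $\ell$ be large in terms of $\delta$. If $\lambda\le\delta$, then (4) is $(1+O(\delta))\lambda$. If $\lambda>\delta$, then $\gamma-1>\delta$, and Lemma 2 gives ratio $(1+\delta^2)\gamma$. In both cases the ratio is at most $1+(1+O(\delta))(\gamma-1)$.

For the general bound, take $\delta=1/100$ and $r'=\max\{r,r_0\}$. If $B\ge2\cdot10^4r'$, use Theorem 7 with $r'$, and note that $\gamma-1\ge\sqrt r/B$. Otherwise $\ell$ is bounded below by a positive constant, so (4) is $O(\lambda)$. This suffices when $\lambda$ is below a small absolute constant. Above that constant, $13\gamma=1+O(\gamma-1)$ and Lemma 2 applies. ∎

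## 4. Hardness of approximation

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Fix $r\ge3$ and $B\ge1$, and consider instances with bundles of size at most $r$ and exactly $B$ copies of each item. Their integrality gap is at least $1+c(\gamma-1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they have no approximation algorithm with that ratio.*

*For every $\varepsilon\in(0,1)$ there is $T$ such that $c$ can be replaced by $1-\varepsilon$ whenever $B\ge T$ and $r\ge TB$.*

### 4.1 The source problem and the gadgets

Let $p\ge q\ge3$ with $p$ prime. In a *line CSP*, the variables take labels in $\mathbb F_p$. Each constraint has $q$ distinct variables and a shift vector $(c_1,\dots,c_q)$. It accepts the $p^2$ tuples $(\alpha+\beta k+c_k)_{k=1}^q$ with $\alpha,\beta\in\mathbb F_p$. Two positions determine an accepted tuple, and each label in a given position occurs in $p$ accepted tuples.

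Chan's theorem on balanced pairwise independent subgroups [7, Theorem 1.1] gives the following. For fixed $p$, $q$ and $\eta>0$, it is NP-hard to distinguish weighted line CSPs of value at least $1-\eta$ from those of value at most $p^{2-q}+\eta$.

Given a list of labels for each variable, call a constraint *$j$-covered* if some accepted tuple belongs to the lists in at least $j$ positions.

**Lemma 10.** *Fix $q\ge3$, $d,t\ge1$, a prime $p\ge(11d(2t)^q)^2$, and $\eta>0$. Consider line CSPs with $K$ constraints, where $d\mid K$, and $N\le(1+\eta)qK/d$ variables, each in at most $d$ constraints. Under randomized reductions, it is NP-hard to distinguish the following cases.*

- *YES: some assignment satisfies at least $(1-\eta)K$ constraints.*
- *NO: for all lists of size at most $t$ and all $3\le j\le q$, at most $tN/(j-5/2)$ constraints are $j$-covered.*

*Proof.* See the Appendix. ∎

A *gadget* has a set of slots and a set of items. Each pair (slot, label) uses some of the items. We require that, for each label, every item be used by at most $B$ slots.

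Given a CSP, we attach a separate gadget to each variable and give its constraints distinct slots. There is one player for each constraint and accepted tuple. At each of its $q$ variables, this player wants the items used by the corresponding slot and label. Every item has $B$ copies.

An assignment gives a feasible allocation with one winner for each satisfied constraint. The vector $x\equiv p^{-2}$ is always feasible for the LP, and it places total weight 1 on every constraint. Therefore the NO instances below are also integrality gap instances.

We say that $(r,B)$ *has gap $\rho$* if such a reduction separates the YES and NO optima by a factor $\rho$. Then the integrality gap is at least $\rho$, and any smaller approximation ratio would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Our gadgets have constant size for fixed $r$ and $B$, so we need only prove that they exist.

### 4.2 Large $\gamma$

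Fix a large integer $a$, and put
$$q=a,\qquad t=aB,\qquad b=\lfloor B/2\rfloor+1,\qquad \beta=\frac{a^2}{(1-4/a)e}.$$
For a prime $R\ge9a^3$, put $d=a^4B\lfloor R/a\rfloor$. Let $p$ be the least prime allowed by Lemma 10. Then $\ln p=O_a(\ln(BR))$.

**Lemma 11.** *There is a gadget with $d$ slots and $p$ labels in which each pair uses $O_a(B^5(\beta R)^B)$ items. Among any $t$ pairs with distinct labels, some $B+1$ share an item.*

*Proof.* Divide the slots into $a^4B$ classes of size $\lfloor R/a\rfloor$. A *block* is a union of $aB$ classes.

Fix a sequence of $t$ classes, with repetitions allowed. We claim that a uniformly random block contains at least $B+1$ of its terms with probability $\Omega_a(B^{-1/2}\beta^{-B})$. Note that any $k\le B+1$ given classes lie in the block with probability at least $((a-1)/a^4)^k$.

Suppose first that repeated classes account for at least $B+1$ terms. Then some set of at most $b$ classes accounts for at least $B+1$ terms. The block contains this set with probability at least $(2a^3)^{-b}$, which is $\Omega_a(\beta^{-B})$ for $a\ge15$.

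Otherwise, the sequence has at least $(a-1)B$ distinct classes. Fix that many. The block contains exactly $B+1$ of them with probability at least
$$\frac{((a-2)B)^{B+1}}{(B+1)!}\Big(\frac{a-1}{a^4}\Big)^{B+1}\Big(1-\frac2{a^3}\Big)^{aB}=\Omega_a(B^{-1/2}\beta^{-B}),$$
by Stirling's formula. This proves the claim.

There are $(a^4B)^t$ sequences. By a union bound, some family of $O_a(B^3\beta^B)$ blocks works for all of them. The size of this family does not depend on $R$.

Next, $B+1$ random nonzero vectors of $\mathbb F_R^{B+1}$ are linearly dependent with probability at most $1/(R-1)\le R^{-1/2}$. A union bound over sets of labels gives $O(B\ln p/\ln R)=O_a(B^2)$ maps
$$\psi:\mathbb F_p\to\mathbb F_R^{B+1}\setminus\{0\}$$
such that any $B+1$ distinct labels have independent images under at least one map.

Each block $J$ has at most $BR$ slots. Choose a map $f_J:J\to\mathbb F_R$ that is at most $B$-to-one. Create an item $(J,\psi,z)$ for each chosen block $J$, each chosen map $\psi$, and each $z\in\mathbb F_R^{B+1}$. The pair $(s,\sigma)$ uses this item if
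$$s\in J\quad\text{and}\quad\psi(\sigma)\cdot z=f_J(s).$$

For a fixed label, at most $B$ slots use any item. Each pair uses at most $R^B$ items for each $J$ and $\psi$. Given $t$ pairs with distinct labels, choose a block containing $B+1$ of them, and then a map that makes those labels independent. The resulting linear system has a solution $z$. ∎

**Lemma 12.** *For every large $a$ there are constants $C_a$ and $\gamma_a$ such that, if $\gamma\ge\gamma_a$, then $(r,B)$ has gap*
$$(1-O(1/a))\,\gamma\big/(2C_aB^5)^{1/B}.$$

*Proof.* Use Lemmas 10 and 11 with $\eta=1/a$, and give every player value 1.

We must also limit the winners that come from the same constraint. Divide the constraints into groups of size $d$. For each set of $b$ constraints within a group, add an item wanted by all their players. Since $b\le B$, the YES allocation and the LP solution remain feasible. Each bundle grows by
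$$\binom{d-1}{b-1}\le(3ea^3R)^{B/2}\le R^B$$
items. All bundles therefore have size at most $C_aB^5(\beta R)^B$ for a suitable $C_a$.

Consider a feasible allocation of a NO instance. Since $2b>B$, each group has fewer than $b$ constraints with two or more winners. These constraints share an added item, so together they have at most $B$ winners.

By Lemma 11, the winners use fewer than $t$ labels at each variable. Every constraint with a winner is $q$-covered by these lists. Hence the value is at most
$$\frac{tN}{q-5/2}+\frac{BK}{d}=(1+O(1/a))\frac{tK}{d}.$$
The gap is $(1-O(1/a))\,d/t=(1-O(1/a))\,a^2R$.

Finally, let $R^*$ solve $C_aB^5(\beta R^*)^B=r$. By (1), $\gamma\le e(2r)^{1/B}$, so
$$a^2R^*\ge(1-4/a)\,\gamma\big/(2C_aB^5)^{1/B}.$$
Thus $R^*\to\infty$ as $\gamma\to\infty$, uniformly in $B$. By the prime number theorem, for large $\gamma$ there is a prime $R\ge9a^3$ between $(1-1/a)R^*$ and $R^*$. ∎

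### 4.3 Bounded $\gamma$

Fix $\varepsilon\in(0,1/4]$ and $\Gamma\ge2$, and put $\nu=\varepsilon+(1-\varepsilon)/\gamma$.

Consider a gadget with $BM$ slots, and weights $w(s,\sigma)\in\{0,\dots,p\}$ on its pairs. The load of an item is the total weight of the pairs that use it. Let $\pi_\sigma$ be the average of $w(s,\sigma)$ over the slots, and let $\mu=\sum_\sigma\pi_\sigma$.

The next lemma says that when the weight is spread over many labels, some load is as large as Poisson fluctuations would predict.

**Lemma 13.** *There is $\xi=\xi(\varepsilon,\Gamma)\in(0,1)$ with the following property. For all positive integers $p$, $q$ and $M\ge p/\xi$, there is $\ell_0$ such that, if $\gamma\le\Gamma$ and $\ell\ge\ell_0$, then some gadget with $BM$ slots, $p$ labels and at most $r/q$ items satisfies both conditions below for every $w$.*

1. *Some item has load at least $\mu B$.*
2. *If $\mu\ge\nu$ and $\sum_\sigma\pi_\sigma^2\le\xi$, some item has load greater than $B+\sqrt B$.*

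*Proof.* Partition the slots into $M$ sets of size $B$. For each set, create an item used by its slots with all labels. These items have average load $\mu B$, which gives condition 1.

Generate each further item as follows. Independently for each label $\sigma$, partition the slots at random into $B$ groups of size $M$, and pick one slot $s$ uniformly from each group. The picked pairs $(s,\sigma)$ use the item.

Fix $w$ as in condition 2. By lowering weights we may assume $\nu B\le\mu B\le\nu B+1$. We show that the load $Z$ of a random item satisfies
$$\Pr(Z>B+\sqrt B)\ge e^{-(1-\varepsilon/2)\ell}.\tag{5}$$

Given the partitions, $Z$ is a sum of independent variables $Y_c\in\{0,\dots,p\}$, one for each label and group. Their means $m_c$ sum to $\mu B$. Averaging over the partitions,
$$E\sum_cm_c^2\le B\sum_\sigma\big(\pi_\sigma^2+p\pi_\sigma/M\big)\le3\xi B.$$
So with probability at least $1/2$, the partitions satisfy $\sum_cm_c^2\le6\xi B$. Fix such partitions.

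Let $\Lambda(\theta)=\ln Ee^{\theta Z}$ for $\theta\ge0$. From $e^{\theta Y_c}\ge1+Y_c(e^\theta-1)$ and $\ln(1+z)\ge z-z^2/2$, we get
$$\Lambda(\theta)\ge\nu B(e^\theta-1)-3\xi B(e^\theta-1)^2.$$

Put $B^+=B+(2+3\sqrt p)\sqrt B$. Since $B\ge\ell/\varphi(\Gamma)$, we may assume $B^+\le2B$. Put $\theta_1=4(\gamma-1)$. By (1),
$$32\ell\le B\theta_1^2\le32\Gamma^2\ell.$$
Choose $\xi$ so that $96\,\xi\Gamma^2e^{8\Gamma}\le\varepsilon/(8\Gamma)$. For large $\ell$ and $0\le\theta\le\theta_1$, the concave function $f(\theta)=\theta B^+-\Lambda(\theta)$ then satisfies
$$f(\theta)\le B\big(\theta-\nu(e^\theta-1)\big)+\frac{\varepsilon\ell}{4\Gamma}.\tag{6}$$

We have $f(0)=0$ and $f'(0)>0$. Since $(1-\nu)/\nu\le\theta_1/4$, the first term of (6) at $\theta_1$ is at most $-B\nu\theta_1^2/4\le-8\ell/\Gamma$. Thus $f(\theta_1)<0$. It follows that $f$ has a maximizer $\theta\in(0,\theta_1)$, at which $\Lambda'(\theta)=B^+$.

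The first term of (6) never exceeds $B\varphi(1/\nu)$. By convexity of $z\mapsto\varphi(1/z)$, this is at most $(1-\varepsilon)\ell$. Hence $f(\theta)\le(1-3\varepsilon/4)\ell$.

Tilt the distribution by $e^{\theta Z}$. The $Y_c$ remain independent, so $Z$ has mean $B^+$ and variance at most $pB^+\le2pB$. By Chebyshev's inequality, $|Z-B^+|\le3\sqrt{pB}$ with tilted probability at least $3/4$. Undoing the tilt and the conditioning gives
$$\Pr(Z>B+\sqrt B)\ge\tfrac38\exp\big(-f(\theta)-3\theta_1\sqrt{pB}\big).$$
The last term in the exponent is $O(\sqrt\ell)$, which proves (5) for large $\ell$.

There are $(p+1)^{pBM}$ choices of $w$. By (5) and a union bound, $O_{p,M}(Be^{(1-\varepsilon/2)\ell})$ independent items work for all of them. Since $r=B(e^\ell-1)$, the total number of items is at most $r/q$ when $\ell$ is large. ∎

**Lemma 14.** *For $\varepsilon\in(0,1/4]$ and $\Gamma\ge2$ there is $\ell_0$ such that the following hold whenever $\gamma(r,B)\le\Gamma$ and $\ln(1+r/B)\ge\ell_0$.*

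1. *$(r,B)$ has gap $1+\frac{1-2\varepsilon}{1+2\varepsilon\Gamma}(\gamma-1)$.*
2. *For every $B'\ge B$, the pair $(r,B')$ has gap $1+\sqrt B/(4B')$.*

*Proof.* Take $\xi$ from Lemma 13. Set $q=\lceil12/(\varepsilon\xi)\rceil$, $d=q^4$ and $t=1$. Take $p$ as in Lemma 10, and a multiple $M\ge p/\xi$ of $d$. These choices determine $\ell_0$. The error $\eta$ is chosen last, as small as needed in terms of $r$ and $B$.

Repeat each constraint $BM/d$ times, and attach the gadget of Lemma 13. Give every player value $q/(BM)$.

To obtain supply $B'\ge B$, give every item $B'$ copies and add $B'-B$ *fillers* for each variable. A filler wants all items of that variable's gadget and has value $2/B$. Fillers win in the YES allocation and have $x_j=1$ in the LP solution. Their total value is $F=2N(B'-B)/B$. So the YES optimum and the LP value are at least $F+(1-2\eta)N$.

Consider a feasible allocation of a NO instance. At variable $u$, let $w_u(s,\sigma)\le p$ count the winners that use $(s,\sigma)$, and define $\pi_{u,\sigma}$ and $\mu_u$ accordingly. Let $z_u$ be the number of losing fillers. The value of the allocation is
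$$F+\sum_u(\mu_u-2z_u/B).\tag{7}$$

All loads under $w_u$ are at most $B+z_u$, so condition 1 of Lemma 13 gives $\mu_u\le1+z_u/B$. Each summand of (7) is thus at most $1-z_u/B$. If $\sum_uz_u>BN$, the sum is negative and the upper bounds below hold trivially. We may therefore assume $\sum_u\mu_u\le2N$.

Call $u$ *concentrated* if $\mu_u\le2$ and $\sum_\sigma\pi_{u,\sigma}^2>\xi$. For every $u$, let $\sigma(u)$ maximize $\pi_{u,\sigma}$. Then $\pi_{u,\sigma(u)}>\xi/2$ when $u$ is concentrated.

We now bound $\sum_u\pi_{u,\sigma(u)}$. Winners that agree with $\sigma(\cdot)$ in at most two positions contribute at most $(2/q)\sum_u\mu_u\le4N/q$. The other winners come from at most $2N$ original constraints, by Lemma 10 with $j=3$. Each such constraint has at most $q^2$ accepted tuples that agree with $\sigma(\cdot)$ in two or more positions. These winners therefore contribute at most $2Nq^3/d=2N/q$. Hence at most $12N/(q\xi)\le\varepsilon N$ variables are concentrated.

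If $u$ is not concentrated and $z_u\le\sqrt B$, then $\mu_u\le2$, and condition 2 of Lemma 13 gives $\mu_u<\nu$.

For $B'=B$, every $z_u$ is 0. The value is then at most
$$N\big(1-(1-\varepsilon)^2(1-1/\gamma)\big).$$
For small $\eta$, this gives a gap $\rho$ with $1-1/\rho=(1-2\varepsilon)(1-1/\gamma)$. Since $1/\rho\le(1+2\varepsilon\Gamma)/\gamma$, the first claim follows.

For general $B'$, note that $1-\nu\ge1/\sqrt B$ for large $\ell$, by (1). So every variable that is not concentrated contributes at most $1-1/\sqrt B$ to (7), whatever the value of $z_u$. For small $\eta$, the YES and NO bounds differ by at least $N/(2\sqrt B)$. The NO bound is at most $2NB'/B$, which gives the second claim. ∎

*Proof of Theorem 9.* For the sharp bound, choose $a$ large in terms of $\varepsilon$, and put $\Gamma=\max\{2,\gamma_a\}$. If $\gamma\ge\Gamma$, use Lemma 12, noting that $(2C_aB^5)^{1/B}\to1$ as $B\to\infty$. If $\gamma\le\Gamma$, use Lemma 14(1) with an accuracy much smaller than $\varepsilon/\Gamma$.

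For the general bound, fix one large $a$. Lemma 12 gives gap $c_1\gamma$ for $\gamma\ge\gamma_a$, where $c_1>0$ is absolute. Put $\Gamma=\max\{2,\gamma_a,2/c_1\}$, and take $\ell_0$ from Lemma 14 with $\varepsilon=1/4$. There are four cases.

- **$\gamma\ge\Gamma$.** The gap is at least $1+c_1\gamma/2$.
- **$\gamma\le\Gamma$ and $\ell\ge\ell_0$.** Apply Lemma 14(1).
- **$\gamma\le\Gamma$, $\ell<\ell_0$, and $r$ above a large constant.** Put $B_0=\lfloor re^{-\ell_0}\rfloor\le B$. The pair $(r,B_0)$ satisfies the hypotheses of Lemma 14. Its second part gives $(r,B)$ the gap $1+\Omega(\sqrt r/B)$. By (1), $\gamma-1=O(\sqrt r/B)$.
- **$r\ge3$ bounded.** Here $\gamma-1=O(1/B)$. For some $c_2>0$, it is NP-hard to distinguish 3-dimensional matching instances on $m$ elements that have a perfect matching from those whose matchings have at most $(1-c_2)m/3$ triples [17]. Give each element $B$ copies and $B-1$ singleton players, and let all values be 1. By an exchange argument, some optimum accepts every singleton. The gap is therefore $1+\Omega(1/B)$. The same padding applied to the three edges of a triangle gives integrality gap $1+1/(6B-4)$.

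Decreasing the constants slightly makes the gaps strictly larger than the stated ratios. ∎

## 5. Concluding Remarks

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the equation $B\varphi(\gamma)=\ln(1+r/B)$ determines the excess of the best approximation ratio over 1, up to an absolute constant, for all $r\ge3$ and $B\ge1$. When $B$ and $r/B$ are both large it also gives the leading constant. In that range, termwise rounding of the natural LP is asymptotically optimal among all randomized polynomial-time algorithms.

We have not determined the leading constant for fixed $B\ge2$, or for $B=\Omega(r)$. It would also be interesting to derandomize Lemma 10, which is the only randomized step in our reductions.

## APPENDIX

### Proof of Lemma 3

Let $M$ be the matrix with rows $f_k$. For a symmetric matrix $G$, let $D(G)$ be the diagonal matrix with entries $G_{kk}/\theta_k$. We need $MUM^{\mathsf T}\preceq D(MUM^{\mathsf T})$.

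Suppose no admissible $U$ satisfies this. By the minimax theorem, there is $G\succeq0$ such that
$$\langle G-D(G),\,MUM^{\mathsf T}\rangle>0$$
for every admissible $U$. Taking $U=zz^{\mathsf T}$ for unit vectors $z\in Z$ shows that $G-D(G)$ has at least $\dim Z$ positive eigenvalues.

Delete the zero rows and columns of $G$. The positive semidefinite matrix $D(G)^{-1/2}GD(G)^{-1/2}$ then has at least $\dim Z$ eigenvalues greater than 1. Its trace is at most $\sum_k\theta_k\le\dim Z$, a contradiction. ∎

### Proof of Lemma 10

Start from Chan's instance on $N_0$ variables, with completeness $1-\eta/100$ and soundness $2p^{2-q}$.

In the NO case, fix lists of $t$ labels, allowing repetitions. Independently give each variable a random entry of its list with probability $1/2$, and a uniform label otherwise. A $j$-covered constraint is satisfied with probability at least $(2t)^{-j}(2p)^{j-q}$. The total weight of the $j$-covered constraints is therefore at most
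$$s_j=2(2t)^qp^{2-j}.$$

Sample $K$ constraints independently according to their weights, where $K$ is a multiple of $d$. Keep one current copy of each variable, and put each sampled constraint on the current copies. Replace a copy by a new one once it has appeared $d$ times. At most $N=N_0+qK/d$ copies are created. Number them in order of creation, and add unused variables so that there are exactly $N$.

In the YES case, give each copy the label of its original. By Markov's inequality, at least $(1-\eta)K$ constraints are satisfied with probability at least $0.99$.

In the NO case, fix in advance one of the $p^{tN}$ choices of lists for the numbered copies. Before each sample, the past determines the current copies and hence their lists. The next constraint is thus $j$-covered with conditional probability at most $s_j$.

Put $h=tN/(j-5/2)\ge K/d$. By the choice of $p$, the probability that at least $h$ constraints are $j$-covered is at most
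$$(eKs_j/h)^h\le(eds_j)^h\le\big(p^{5/2-j}/2\big)^h=p^{-tN}2^{-h}.$$
A union bound over the lists and over $j$ gives failure probability at most $q2^{-K/d}$. Finally, take $K$ large enough that this is below $0.01$ and $N_0\le\eta qK/d$. A value linear in $N_0$ suffices. ∎
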